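# Tight size bounds for formulating the co-location of pairwise tied clients

Claude

*Autonomous unpublished manuscript*

## Abstract

In plant location with co-location, each of $n$ clients is assigned to $r$ of $m$ facilities, and tied clients must share a facility. For $r=2$, Marín and Pelegrín derived clique facets from groups of pairwise tied clients. We determine how large a linear formulation must be to describe the assignments of such a group completely. Fix $r\ge2$ and $\varepsilon>0$, and let $n\ge m^\varepsilon$. The smallest extended formulation of the assignment polytope, without opening variables, has $\Theta(nm^{\kappa(r)})$ inequalities. Here $\kappa(r)=\Theta(4^r/\sqrt r)$ is the largest number of points in a critical intersecting family of rank at most $r$. The size is thus $\Theta(nm^3)$ for double assignment, and the exponent of $m$ is itself exponential in $r$. Exponents exponential in $r$ are also necessary for cost-independent linear relaxations that are exact for additive metric costs, or that have a bounded integrality gap for additive 0/1 costs.

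*Keywords:* Discrete Location, Extended Formulations, Intersecting Families, Nonnegative Rank

*2020 MSC:* 90C10, 90B80, 90C57, 05D05

## 1. Introduction

The Simple Plant Location Problem [1] asks which facilities to open and how to allocate clients to them. Once the facilities are chosen, the clients can be treated separately. This is no longer true in variants with conditions on pairs of clients, such as incompatibilities [2, 3] or service in matched pairs [4].

Marín and Pelegrín [5] introduced a variant in which each client uses two facilities and *tied* clients must have one in common. They gave a set packing formulation and found all its clique facets. Those that express co-location come from groups of pairwise tied clients, and in their experiments the facets on two clients closed almost all of the gap. They ended by observing that their ideas extend to $r$ assignments per client, with a number of variables exponential in $r$.

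This work asks how far that approach can be taken. The most that can be extracted from a group of pairwise tied clients is the convex hull of its assignments. We find the size of the smallest linear formulation of this hull up to a constant factor, allowing arbitrary auxiliary variables. Although the natural formulation has order $nm^r$ variables, the hull needs an exponent of order $4^r/\sqrt r$.

Lower bounds of this kind rest on the link between formulations and nonnegative rank, due to Yannakakis [6]. Chan, Lee, Raghavendra and Steurer [7] showed how to replace a small nonnegative factorization by functions of few coordinates; see also [8, 9]. Parity systems have given exponential bounds for stable sets and other problems [10, 11]. We use both ideas. Our polytopes have formulations of polynomial size, however, so we need a version of the first idea that loses only a constant factor. The exponent comes from work of Erdős and Lovász [12] and Tuza [13] on intersecting families. We know of no earlier bounds on the size of arbitrary formulations of co-location.

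Throughout, all clients are pairwise tied, $r$ is fixed, and the constraints of a formulation do not depend on the costs. The lower bounds assume $n\ge m^\varepsilon$ for a fixed $\varepsilon>0$, which includes the case $n=m$. Our contributions are the following:

- (i) an example in which all the clique facets together leave an infinite gap, for $r=2$ and 0/1 costs;
- (ii) an exact formulation of the assignment polytope of size $O(nm^{\kappa(r)})$;
- (iii) a matching lower bound, which holds even for relaxations with a bounded gap for 0/1 costs on sets of facilities;
- (iv) lower bounds for relaxations that are exact for additive metric costs, with exponents $3,7,16$ for $r=2,3,4$ and of order $4^r/\sqrt r$ in general;
- (v) lower bounds with exponents of order $4^r/r^{3/2}$ for relaxations with a bounded gap for additive 0/1 costs.

Section 2 states the problem and gives the exact formulation. Section 3 proves a bound on nonnegative rank, which Section 4 applies to a parity system. The tight lower bound is obtained in Section 5, and Section 6 treats additive costs. Section 7 contains concluding remarks.

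## 2. Problem statement and formulations

Let $I=\{1,\dots,n\}$ be the clients and $J=\{1,\dots,m\}$ the facilities, and fix $r\ge2$. An *assignment* is a tuple $s=(S_i)_{i\in I}$ of pairwise intersecting $r$-subsets of $J$. It is encoded by the variables

$$z_{iS}=1 \iff S_i=S,\qquad i\in I,\ S\subseteq J,\ |S|=r.$$

The *assignment polytope* $\mathcal P_r(n,m)$ is the convex hull of these 0/1 vectors. For $r=2$ and a complete tie graph, it is the face of the polytope of [5] on which every facility is open and every client is assigned.

A *set cost* has the form $c(s)=\sum_i c_{iS_i}$. It is *additive* if $c_{iS}=\sum_{j\in S}c_{ij}$, as in [5]. An additive cost is *metric* if the $c_{ij}$ are distances in a metric on the clients and facilities. We write $\mathrm{OPT}(c)$ for the minimum cost of an assignment. Opening costs are zero throughout, so our lower bounds also apply to formulations of the full location problem.

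**Definition 1** (cf. [7]). A *relaxation* for a class of nonnegative costs consists of a polyhedron $Q$, a point $\iota(s)\in Q$ for each assignment $s$, and an affine function $\tilde c$ for each cost $c$ in the class, such that $\tilde c(\iota(s))=c(s)$. Its *size* is the number of inequalities describing $Q$; equations are not counted. It has *gap at most $\rho$* if $\tilde c\ge\mathrm{OPT}(c)/\rho$ on $Q$ for all $c$ in the class. It is *exact* if this holds with $\rho=1$.

An *extended formulation* of $\mathcal P_r(n,m)$ is a polyhedron that projects onto it. It gives an exact relaxation for all nonnegative set costs.

The co-location clique facets of [5] are the case $r=2$ of inequalities of the form

$$\sum_{i\in I}\ \sum_{S\subseteq J_i}z_{iS}\le1,\qquad J_1,\dots,J_n\subseteq J\text{ pairwise disjoint}.\tag{1}$$

The following example shows that much more may be needed.

**Example 1.** Let $r=2$ and $J=A\cup B$, where $A$ and $B$ are disjoint and have four elements each. Take twelve clients, one for each pair contained in $A$ or in $B$. Call them $A$-clients and $B$-clients accordingly. A client pays 1 for each facility of its own pair and 0 for the others.

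Pairwise intersecting pairs have a common point or are the sides of a triangle. A common point is charged to some client. A triangle has two vertices in $A$ or two in $B$, and the corresponding client pays for every side. Hence $\mathrm{OPT}\ge1$.

Now let each client spread its unit of $z$ evenly over the eight pairs of cost zero that join $A$ to $B$. With all facilities open, the clique facets of [5] that involve a single client hold. To check (1), let $b$ be the fraction of $B$ lying in the sets $J_i$ of $A$-clients. Let $a$ be the fraction of $A$ lying in those of $B$-clients. An $A$-client contributes at most $\min\{1,2(1-a)\}\,|J_i\cap B|/4$, and symmetrically for $B$-clients. The left-hand side of (1) is therefore at most

$$b\min\{1,2(1-a)\}+a\min\{1,2(1-b)\}.$$

This equals $a+b$ if $a,b\le\frac12$. It equals $b+2a(1-b)$ if $a\le\frac12\le b$, and symmetrically if $b\le\frac12\le a$. It equals $1-(2a-1)(2b-1)$ if $a,b\ge\frac12$. In every case it is at most 1. The linear relaxation with all the clique facets thus has value 0.

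### Critical families

A family $\mathcal K$ of nonempty sets is *intersecting* if any two members meet. Its *points* are the elements of its members, and its *rank* is the largest size of a member. A nonempty intersecting family is *critical* if, whenever $v\in e\in\mathcal K$, some $e'\in\mathcal K$ satisfies $e\cap e'=\{v\}$. Let $\kappa(r)$ be the largest number of points of a critical family of rank at most $r$. The critical families of rank at most 2 are the single point and the triangle, so $\kappa(2)=3$.

A *blocking set* of a family is a set that meets all its members. A family of $r$-sets is *maximal* if its members are exactly its blocking sets of size at most $r$. Such a family is critical, because $e\setminus\{v\}$ is not a blocking set. Let $N(r)$ be the largest number of points of a maximal family. It is known that

$$2r-2+\frac12\binom{2r-2}{r-1}\ \le\ N(r)\ \le\ \kappa(r)\ \le\ \binom{2r}{r}.\tag{2}$$

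The first inequality is due to Erdős and Lovász [12], and the last to Tuza [13]; see also [14]. Hence $N(r)$ and $\kappa(r)$ exceed $r$, and both are $\Theta(4^r/\sqrt r)$. The first inequality is an equality for $r=2,3,4$, with values $3,7,16$ [15], and it is asymptotically tight [16].

Call a critical family *linked* if the following graph $H_v$ is connected for every point $v$. Its nodes are the members containing $v$, and two of them are adjacent if they meet only in $v$.

**Lemma 1.** *There is a linked critical family of rank at most $r$ with $\kappa(r)$ points. There is a linked maximal family of $r$-sets with $N(r)$ points.*

*Proof.* Take a family attaining $\kappa(r)$, and suppose that $H_v$ is disconnected. Replace $v$ by a new point $v'$ in the members of one component. Two members that met only in $v$ lie in the same component, so they still meet in exactly one point. Any other two members keep a common point, and if they met in exactly one point they still do. The new family is thus critical and has more points, a contradiction.

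Apply the same operation to a maximal family attaining $N(r)$. The new family has no blocking set of size less than $r$, since replacing $v'$ by $v$ would give one for the old family. All its blocking $r$-sets therefore lie in its point set. Add blocking $r$-sets of the current family one at a time until none is missing. This gives a maximal family with more than $N(r)$ points, again a contradiction. □

### An exact formulation

We use a disjunctive formulation in the manner of Balas [17]. Below, $\mathcal K$ ranges over the critical families of rank at most $r$ whose points lie in $J$. The index $e$ ranges over the nonempty subsets of $J$ of size at most $r$, and $S$ over its $r$-subsets.

$$
\begin{aligned}
(\mathrm F_r)\qquad \sum_{\mathcal K}\lambda_{\mathcal K}&=1\\
\sum_{e\in\mathcal K}u_{i\mathcal Ke}&=\lambda_{\mathcal K}&&\forall i,\ \forall\mathcal K\\
\sum_{S\supseteq e}t_{ieS}&=\sum_{\mathcal K\ni e}u_{i\mathcal Ke}&&\forall i,\ \forall e\\
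z_{iS}&=\sum_{e\subseteq S}t_{ieS}&&\forall i,\ \forall S\\
\lambda,u,t&\ge0.
\end{aligned}
$$

**Proposition 1.** *$(\mathrm F_r)$ is an extended formulation of $\mathcal P_r(n,m)$. For fixed $r$, its size is $O(nm^{\kappa(r)})$.*

*Proof.* Given an assignment, choose nonempty, pairwise intersecting sets $e_i\subseteq S_i$ with $\sum_i|e_i|$ minimum. No point can be removed from any $e_i$, so $\mathcal K=\{e_i:i\in I\}$ is critical. Setting $\lambda_{\mathcal K}=u_{i\mathcal Ke_i}=t_{ie_iS_i}=1$, and the other auxiliary variables to zero, represents the assignment.

Conversely, take a solution of $(\mathrm F_r)$. Draw $\mathcal K$ with probability $\lambda_{\mathcal K}$. For each $i$, draw $e_i\in\mathcal K$ with probabilities proportional to $u_{i\mathcal Ke}$. Then draw $S_i\supseteq e_i$ with probabilities proportional to $t_{ie_iS}$. The result is an assignment, and $\Pr[S_i=S]=z_{iS}$. Hence $z\in\mathcal P_r(n,m)$.

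There are $O(m^{\kappa(r)})$ families, each with $O(1)$ members. There are $O(nm^r)$ variables $t$, and $r<\kappa(r)$. □

For $r=2$ the size is $O(nm^3)$. The three-indexed formulation of [5] already has $\binom n2\binom m2$ co-location constraints on a complete tie graph. When $m=O(n)$, the whole assignment polytope is therefore obtained with no increase in the order of the size.

## 3. A bound on nonnegative rank

The *nonnegative rank* $\operatorname{rk}_+M$ is the least number of nonnegative rank-one matrices that sum to $M$.

Let $\Sigma=\prod_{t\in T}\Sigma_t$ be a finite product of finite nonempty sets, and let $\mathcal U$ be a family of subsets of $T$. A function on $\Sigma$ is *$\mathcal U$-local* if it is a sum of nonnegative functions, each depending only on the coordinates in one member of $\mathcal U$.

Given $f:\Sigma\to\mathbb R_{\ge0}$ and positive integers $q_t$, we define a matrix $M$. Each coordinate $t$ has a *pointer* $a_t\in\{1,\dots,q_t\}$ and a *table* $\tau_t:\{1,\dots,q_t\}\to\Sigma_t$. One of the two is part of the row index, and the other is part of the column index. This choice may vary with $t$. The entry of $M$ is $f(Z)$, where $Z_t=\tau_t(a_t)$.

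The next proof follows the strategy of [7]. Its first step avoids a logarithmic loss. Allowing pointers on both sides is what will later give the factor $n$.

**Proposition 2.** *If $f$ is not $\mathcal U$-local, there is a constant $C>0$, independent of the $q_t$, such that*

$$\operatorname{rk}_+M\ge Cq^*,\qquad\text{where }q^*=\min_{U\subseteq T,\ U\notin\mathcal U}\ \prod_{t\in U}q_t.$$

*Proof.* Scale $f$ so that $f\le1$. Write $M=\sum_{k=1}^RA_kB_k$, where $A_k$ is a nonnegative function of the row and $B_k$ is one of the column. Since $\max A_k\cdot\max B_k\le1$, we may assume $A_k,B_k\le1$.

Choose all pointers and tables independently and uniformly. For a function $w\ge0$ of the row and column, put

$$\widehat w(\sigma)=\mathbb E[w\,\mathbf 1_{Z=\sigma}],\qquad\sigma\in\Sigma.$$

Then $\|\widehat w\|_1=\mathbb Ew$ and $\widehat M=f/|\Sigma|$. The $\mathcal U$-local functions form a finitely generated cone, which is closed. Hence $\widehat M$ is at some $\ell_1$-distance $\delta>0$ from this cone, and $\delta$ does not depend on the $q_t$. Fix $\zeta\in(0,1]$ with $2^{|T|}|T||\Sigma|\zeta\le\delta/2$.

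*Step 1: splitting by density.* Let $\bar A_k$ be the conditional expectation of $A_k$ given the row pointers, and define $\bar B_k$ in the same way. For integers $d,d'\ge1$, put

$$A=A_k\mathbf 1[2^{-d}<\bar A_k\le2^{1-d}],\qquad B=B_k\mathbf 1[2^{-d'}<\bar B_k\le2^{1-d'}].$$

We call each nonzero product $w=AB$ a *piece*. The pieces sum to $M$, so their expectations sum to at most 1.

*Step 2: heavy pointers.* Fix a piece and put $\eta=\zeta^2/(2(d+d'))$. A value $j$ of $a_t$ is *heavy* if $\mathbb E[w\mathbf 1_{a_t=j}]>\eta\,\mathbb Ew$. Each pointer has at most $1/\eta$ heavy values.

For $U\subseteq T$, let $w_U$ be $w$ times the indicator that exactly the pointers in $U$ take heavy values. Given all pointers, the conditional expectation of $w$ is at most $2^{2-d-d'}$. Therefore

$$\mathbb Ew_U\le 2^{2-d-d'}\eta^{-|T|}\prod_{t\in U}q_t^{-1}.$$

The series $\sum_{d,d'}2^{-d-d'}(d+d')^{|T|}$ converges. Summing over all pieces gives

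$$\sum_w\sum_{U\notin\mathcal U}\|\widehat{w_U}\|_1\le C'R/q^*,\tag{3}$$

where $C'$ depends only on $|T|$ and $\zeta$.

*Step 3: the other pointers.* Let $t\notin U$, and let $\sigma,\sigma'\in\Sigma$ differ only in coordinate $t$. We claim that

$$|\widehat{w_U}(\sigma)-\widehat{w_U}(\sigma')|\le\zeta\,\mathbb Ew.\tag{4}$$

By symmetry, assume that $a_t$ belongs to the column and $\tau_t$ to the row. Write $w_U=A'B'$, where $A'$ is $A$ times an indicator depending on the row pointers, and similarly for $B'$. Define

$$\xi_j=\mathbf 1_{\tau_t(j)=\sigma_t}-\mathbf 1_{\tau_t(j)=\sigma'_t},\qquad
\nu_j=\frac{\mathbb E_{\mathrm{col}}\big[B'\,\mathbf 1[a_t=j,\ Z_{t'}=\sigma_{t'}\ \forall t'\ne t]\big]}{\mathbb EB},$$

and put $G=\sum_j\nu_j\xi_j$. These are functions of the row, and

$$\widehat{w_U}(\sigma)-\widehat{w_U}(\sigma')=\mathbb E[A'G]\,\mathbb EB.$$

The $\nu_j$ do not depend on $\tau_t$. They are nonnegative and sum to at most 1. They vanish for heavy $j$ and are at most $\eta$ otherwise, so $\sum_j\nu_j^2\le\eta$. The $\xi_j$ are independent, have mean zero and lie in $[-1,1]$. By Hoeffding's lemma, for every real $x$,

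$$\mathbb E[\exp(xG)\mid\text{row pointers}]\le\exp(x^2\eta/2).$$

Fix row pointers at which $A'$ is not identically zero. On the row tables, $A'/\bar A_k$ is then a probability density bounded by $2^d$. Let $\bar G$ be the mean of $G$ under this density. Jensen's inequality gives $x\bar G\le d+x^2\eta/2$ for every real $x$. Hence $|\bar G|\le\sqrt{2d\eta}\le\zeta$. Averaging over the row pointers gives $|\mathbb E[A'G]|\le\zeta\,\mathbb EA$, which proves (4).

*Step 4: conclusion.* For $U\in\mathcal U$, fix the arguments of $\widehat{w_U}$ outside $U$ at arbitrary values. This gives a nonnegative function of the coordinates in $U$. By (4), its $\ell_1$-distance from $\widehat{w_U}$ is at most $|T||\Sigma|\zeta\,\mathbb Ew$.

The sum of these functions over all pieces and all $U\in\mathcal U$ is $\mathcal U$-local. By (3) and the choice of $\zeta$, its distance from $\widehat M$ is at most $\delta/2+C'R/q^*$. Thus $R\ge\delta q^*/(2C')$. □

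## 4. A family of hard instances

From now on, $r\ge2$, $\varepsilon>0$ and $\rho\ge1$ are fixed, $m$ is sufficiently large, and $n\ge m^\varepsilon$. Implied constants may depend on $r$, $\varepsilon$ and $\rho$.

### A parity system

We use an inconsistent system of the kind introduced by Tseitin [18]. The local consistency of such systems is a standard source of lower bounds; see [19].

Fix a set $V$ of $p\ge2$ points, and let $L=\lceil p/\varepsilon\rceil+1$. Consider an array with one row for each point, in one of two versions.

- In the *full* version there are $L$ columns, each with a cell in every row.
- In the *pair* version there are $L$ columns for each pair of rows, with cells in those two rows only.

Fix $v_0\in V$. Let $\Sigma_v$ be the set of 0/1 fillings of row $v$ whose sum is odd if $v=v_0$, and even otherwise.

A *test* $\gamma$ is a column together with a 0/1 filling of it that has odd sum. Let $\Gamma$ be the set of tests, and let $O_\gamma$ be the set of rows that meet the column of $\gamma$. For $v\in O_\gamma$, an element of $\Sigma_v$ is *bad for $\gamma$* if it agrees with $\gamma$ in their common cell.

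Every $X\in\prod_v\Sigma_v$ has odd total sum, so one of its columns is odd. Consequently,

$$\text{for every }X\text{ there is a test }\gamma\text{ for which all }X_v,\ v\in O_\gamma,\text{ are bad.}\tag{5}$$

For each $v$, fix a set $D_v$ with $v\in D_v\subsetneq V$. We take $D_v=\{v\}$ except in Section 5, which uses the full version. For $Y\in\prod_\gamma O_\gamma$, define

$$F(X,Y)=\sum_{\gamma\in\Gamma}\ \sum_{v\in O_\gamma}\mathbf 1[\,Y_\gamma=v\text{ and }X_u\text{ is bad for }\gamma\text{ for all }u\in D_v\,].$$

By (5), $F\ge1$. The coordinates of $F$ are indexed by $T=V\cup\Gamma$. Let $\mathcal U$ consist of the subsets of $T$ that omit some point of $V$ and contain fewer than $L$ tests. In the full version, add the set $V$ itself.

**Lemma 2.** *For every $\theta>0$, the function $F-\theta$ is not $\mathcal U$-local.*

*Proof.* Let $\Omega_v$ be the set of fillings of the array in which every column is even and every row $u\ne v$ belongs to $\Sigma_u$. Row $v$ then has the wrong parity. Flipping the cells of rows $u$ and $v$ in a fixed common column is a bijection between $\Omega_u$ and $\Omega_v$. The zero filling lies in $\Omega_{v_0}$, so all these sets are nonempty.

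For $v\in W\subseteq V$, define a distribution of $(X,Y)$ as follows.

1. Draw $\omega\in\Omega_v$ uniformly.
2. For $u\notin W$, let $X_u$ be row $u$ of $\omega$. For $u\in W$, draw $X_u\in\Sigma_u$ independently and uniformly.
3. Let $Y_\gamma$ be the first row in which $\omega$ differs from $\gamma$ in the column of $\gamma$. Such a row exists because the two parities differ.

The joint distribution of $X$ and any fewer than $L$ of the $Y_\gamma$ does not depend on the choice of $v\in W$. Indeed, any $u,v\in W$ have a common column that none of these tests uses. Flipping their cells in that column changes neither the rows outside $W$ nor these $Y_\gamma$.

Choose some $v\in W$ for each nonempty $W$, and write $\mathbb E_W$ for the resulting expectation. Define the linear functional

$$\Lambda(\psi)=\sum_{\emptyset\ne W\subseteq V}(-1)^{|W|+1}\,\mathbb E_W\psi.$$

Suppose that $\psi$ does not depend on $X_v$ and depends on fewer than $L$ of the $Y_\gamma$. For nonempty $W$ with $v\notin W$, both $\mathbb E_W\psi$ and $\mathbb E_{W\cup\{v\}}\psi$ can be computed from the same $\Omega_u$ with $u\in W$. They are therefore equal, and cancel in $\Lambda$. This leaves

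$$\Lambda(\psi)=\mathbb E_{\{v\}}\psi.\tag{6}$$

In the full version, the rows of $\omega\in\Omega_v$ other than $v$ can be chosen freely, and they determine row $v$. Hence $X$ is uniform under every $\mathbb E_W$. If $\psi$ depends only on $X$, then $\Lambda(\psi)$ is its uniform average. In both versions, $\Lambda$ is thus nonnegative on $\mathcal U$-local functions, and $\Lambda(1)=1$.

Finally, consider the term of $F$ indexed by $(\gamma,v)$, and choose $u\notin D_v$. The term involves only one test, and $L\ge2$. By (6), its value under $\Lambda$ is its value under $\mathbb E_{\{u\}}$. In that distribution $X_v$ is row $v$ of $\omega$, so $Y_\gamma=v$ implies that $X_v$ is not bad for $\gamma$. Thus $\Lambda(F)=0$ and $\Lambda(F-\theta)=-\theta<0$. □

### Scenarios and plans

Choose disjoint *blocks* $J_v\subseteq J$, $v\in V$, each with $q=\lfloor m/(2p)\rfloor$ facilities. Choose disjoint *groups* $I_\gamma\subseteq I$, $\gamma\in\Gamma$, each with $h=\lfloor n/(2|\Gamma|)\rfloor$ clients. The remaining facilities and clients, at least half of each, are *spare*.

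- A *scenario* $\alpha$ gives each facility $j\in J_v$ a label $\chi(j)\in\Sigma_v$. It also selects one *active* client $g_\gamma$ in each group.
- A *plan* $\beta$ selects one facility $\phi(v)$ in each block. It also gives each client $i\in I_\gamma$ an *option* $\pi(i)\in O_\gamma$.

A scenario and a plan determine $X_v=\chi(\phi(v))$ and $Y_\gamma=\pi(g_\gamma)$. In a given scenario, a facility of $J_v$ with $v\in O_\gamma$ is *bad* for $\gamma$ if its label is bad, and *good* otherwise.

**Proposition 3.** *Suppose that there are a cost $c^\alpha$ for each scenario, an assignment $s^\beta$ for each plan, and a constant $c_0$, such that for all $\alpha$ and $\beta$:*

- *(a) $c^\alpha(s^\beta)=c_0+F(X,Y)$;*
- *(b) $\mathrm{OPT}(c^\alpha)\ge c_0+1$.*

*Then every exact relaxation for these costs has size $\Omega(nm^p)$ in the full version and $\Omega(m^p)$ in the pair version. If $c_0=0$, the same holds for every relaxation with gap at most $\rho$.*

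*Proof.* Put $\theta=1$ for the first assertion and $\theta=1/\rho$ for the second. By (b), $\tilde c^\alpha-c_0-\theta\ge0$ on $Q$. By Farkas' lemma, this function is, on $Q$, a nonnegative combination of the constant 1 and the slacks of the inequalities of $Q$. Evaluate it at the points $\iota(s^\beta)$ and use (a). If $Q$ has size $R$, the matrix with entries $F(X,Y)-\theta$, indexed by scenarios and plans, has nonnegative rank at most $R+1$.

This is the matrix of Section 3 for $f=F-\theta\ge0$. The pointers are the $\phi(v)$ and $g_\gamma$, and the tables are the restrictions of $\chi$ and $\pi$ to the blocks and groups.

A set outside $\mathcal U$ contains $L$ tests or contains $V$. In the full version, a set of the second kind also contains a test. By Lemma 2 and Proposition 2,

$$R+1=\Omega(\min\{h^L,hq^p\})\quad\text{(full)},\qquad R+1=\Omega(\min\{h^L,q^p\})\quad\text{(pair)}.$$

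Now $q=\Omega(m)$ and $h=\Omega(n)$, and $n^{L-1}\ge m^p$ by the choice of $L$. □

In each application, a constant number of spare clients serve as *guards*. Only guards and active clients have nonzero costs. In $s^\beta$, the other spare clients copy the set of one fixed guard.

## 5. The size of the smallest formulation

We can now show that $(\mathrm F_r)$ is optimal up to a constant factor.

**Theorem 1.** *Fix $r\ge2$, $\varepsilon>0$ and $\rho\ge1$, and let $n\ge m^\varepsilon$. The smallest extended formulation of $\mathcal P_r(n,m)$ has size*

$$\Theta\big(n\,m^{\kappa(r)}\big).$$

*The lower bound holds for every relaxation with gap at most $\rho$ for set costs $c_{iS}\in\{0,1\}$.*

*Proof.* The upper bound is Proposition 1. For the lower bound, take a linked critical family $\mathcal K$ of rank at most $r$ on a set $V$ of $\kappa(r)$ points. Since $\kappa(r)>r$, every member is a proper subset of $V$. No member is a singleton, because a critical family containing a singleton has no other member. Use the full version, with $D_v$ any member containing $v$.

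For $e\in\mathcal K$, choose pairwise disjoint sets $\Delta_e$ of $r-|e|$ spare facilities. An $r$-set has *type $e$* if it consists of $\Delta_e$ and one facility from each block $J_v$, $v\in e$. Take one guard for each member. The costs of a scenario are as follows.

- Guard $e$ pays 0 for a set of type $e$, and 1 for any other set.
- The active client of $\gamma$ pays 0 for a set of any type that contains a facility good for $\gamma$, and 1 for any other set.

Given a plan, assign $\phi(e)\cup\Delta_e$ to guard $e$. A client with option $v$ receives the same set as guard $D_v$. These sets pairwise intersect, and (a) holds with $c_0=0$.

To prove (b), suppose that an assignment costs 0. If $e\cap e'=\{v\}$, sets of types $e$ and $e'$ can meet only in $J_v$. Since $H_v$ is connected, all guards $e\ni v$ use the same facility of $J_v$. Call it $\phi(v)$.

Consider an active client whose set has type $e$. For each $v\in e$, criticality gives a member $e'$ with $e\cap e'=\{v\}$. The client must meet guard $e'$, so its facility in $J_v$ is $\phi(v)$. Hence, for every test, some $\phi(v)$ is good. This contradicts (5) for $X_v=\chi(\phi(v))$, and Proposition 3 completes the proof. □

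**Corollary 1.** *For fixed $\varepsilon>0$ and $n\ge m^\varepsilon$, the smallest extended formulation of $\mathcal P_2(n,m)$ has size $\Theta(nm^3)$. Three and four assignments require sizes $\Omega(nm^7)$ and $\Omega(nm^{16})$, respectively.*

**Remark 1.** The inequalities (1) do not account for the exponential growth of the exponent. For $n>r$, take a distribution on pairwise intersecting choices for every set of $r+1$ clients, and require common marginals to agree. This relaxation has size $O(n^{r+1}m^{r(r+1)})$, and it implies (1). To see this, condition on $S_1=S$. Then $S_i\subseteq J_i$ is possible only for the at most $r$ clients whose set $J_i$ meets $S$. These events are mutually exclusive in a joint distribution of those clients and client 1.

## 6. Additive costs

The costs in Theorem 1 depend on whole sets of facilities. One might hope that the additive objective of [5] admits much smaller formulations, for instance in two-indexed variables. We first show that the order of the exponent does not change.

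**Theorem 2.** *Fix $r\ge2$ and $\varepsilon>0$, and let $n\ge m^\varepsilon$. Every relaxation that is exact for additive metric costs has size $\Omega(m^{N(r)})$. For $r=2$, the smallest such relaxation has size $\Theta(nm^3)$.*

*Proof.* It suffices to satisfy Proposition 3 with additive costs $c_{ij}\in[0,C]$, for some constant $C>0$. Adding $C$ to every $c_{ij}$ changes only $c_0$. The resulting costs extend to a metric, by giving distance $C$ to all other pairs of distinct points.

Take a linked maximal family $\mathcal K$ on a set $V$ of $N(r)$ points, and one guard for each member. Guard $e$ pays 0 for the facilities in its *list* $\bigcup_{v\in e}J_v$. It pays $c_0+1$ for any other facility, where $c_0$ is specified below. In $s^\beta$ it receives $\phi(e)$.

When proving (b), we may assume that all guards stay within their lists. By criticality, guard $e$ then uses a facility in each of its $r$ blocks, and hence exactly one. As $\mathcal K$ is linked, there is a map $\phi$ such that each guard $e$ has the set $\phi(e)$. For any client $i$, the set $\{v:\phi(v)\in S_i\}$ blocks $\mathcal K$ and has at most $r$ points. By maximality,

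$$\text{every client has a set }\phi(e)\text{ with }e\in\mathcal K.\tag{7}$$

Use the pair version, and let $O_\gamma=\{u,v\}$. There are two cases.

1. *Some member contains both points.* Fix such a member $e$. The active client pays 1 for the facilities bad for $\gamma$, and for those in the blocks indexed by $e\setminus\{u,v\}$. It pays 0 for all others. For option $u$, fix a member $e'$ with $e'\cap e=\{u\}$ and assign $\phi(e')$. Option $v$ is treated in the same way. The *base cost* of this test is 0.

2. *No member contains both points.* The active client pays 0 for the facilities good for $\gamma$, and 1 for all others. For option $u$, fix a member $e'\ni u$ and assign $\phi(e')$. Option $v$ is treated in the same way. The base cost is $r-1$.

Let $c_0$ be the sum of the base costs. In both cases, an active client with option $u$ pays its base cost, plus 1 if $\phi(u)$ is bad. This gives (a). Under (7), the client always pays at least its base cost. It pays at least one more if both $\phi(u)$ and $\phi(v)$ are bad. With (5), this gives (b), and the first assertion follows.

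For $r=2$, the family is the triangle, and we use the full version instead. The active client of $\gamma$ pays 1 for each facility good for $\gamma$ and 0 for the others. Option $v$ is the pair $\phi(V\setminus\{v\})$. For a facility in its list, a guard now pays half the number of tests for which that facility is bad. Put $c_0=2|\Gamma|$.

Consider any assignment satisfying (7) in which each guard $e$ has $\phi(e)$. Let $Y_\gamma$ be the point omitted by the active client of $\gamma$. Let $b_{\gamma v}\in\{0,1\}$ indicate that $\phi(v)$ is bad for $\gamma$. Each $\phi(v)$ serves two guards, so the total cost is

$$\sum_\gamma\Big(\sum_{v}b_{\gamma v}+\sum_{v\ne Y_\gamma}(1-b_{\gamma v})\Big)=2|\Gamma|+F(X,Y).$$

Since $F\ge1$, this proves both (a) and (b). Propositions 3 and 1 give the second assertion. □

The costs in this proof contain a large constant term, so the argument does not exclude a bounded gap. A different construction does.

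**Theorem 3.** *Fix $r\ge2$, $\varepsilon>0$ and $\rho\ge1$, and let $n\ge m^\varepsilon$. Every relaxation with gap at most $\rho$ for additive costs $c_{ij}\in\{0,1\}$ has size $\Omega(m^3)$ if $r=2$, size $\Omega(m^7)$ if $r=3$, and size $\Omega(nm^{p(r)})$ if $r\ge4$. Here*

$$p(r)=\frac1{2r-3}\binom{2r-3}{r-1}=\Theta(4^r/r^{3/2}).$$

*Proof.* The triangle and the Fano plane are linked maximal families in which any two points lie in a member. For these families, the pair construction of Theorem 2 uses only its first case. Before the metric shift, it has $c_0=0$ and 0/1 costs. This settles $r=2$ and $r=3$.

Let $r\ge4$. Identify the group $\mathbb G=\mathbb Z_{2r-3}$ with a set of spare facilities, and take four more spare facilities $o_0,o_1,o_2,o_3$. Let $V$ be the family of $(r-1)$-subsets of $\mathbb G$ with sum zero. This is a constant-weight code of Graham and Sloane [20], and we call its members *words*.

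Translation by 1 adds $r-1$ to the sum of an $(r-1)$-set, and $r-1$ is coprime to $2r-3$. All sums are thus equally frequent, so $|V|=p(r)\ge2$. We need three properties of words.

- Any two words meet, since $2(r-1)>|\mathbb G|$.
- An $r$-set $E\subseteq\mathbb G$ contains at most one word, since the omitted element must equal the sum of $E$.
- If $E$ is an $r$-set and $y\in\mathbb G\setminus E$, some word $B$ satisfies $B\setminus E=\{y\}$.

For the last property, let $t$ be the sum of $E\cup\{y\}$. The sets $E$ and $t-E$ have at least three common elements. Since $|\mathbb G|$ is odd, at most one of these satisfies $2y'=t$. Hence $E$ contains two distinct elements with sum $t$. Removing them from $E\cup\{y\}$ gives $B$.

Use the full version. Each guard and each active client has a list, and pays 0 for the facilities in it and 1 for all others.

- For each word $A$ there is a guard with list $A\cup J_A$.
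- For each $r$-set $E\subseteq\mathbb G$ and each pair $P\subset\{o_1,o_2,o_3\}$ there is a guard $(E,P)$. If $E$ contains a word $A$, its list is $(\mathbb G\setminus E)\cup P\cup J_A$. Otherwise its list is the $r$-set $(\mathbb G\setminus E)\cup P\cup\{o_0\}$.
- The list of the active client of $\gamma$ consists of $\mathbb G$ and the facilities good for $\gamma$.

Given a plan, each guard receives its list with $J_A$ replaced by $\{\phi(A)\}$. A client with option $A$ receives $A\cup\{\phi(A)\}$, like guard $A$. Two guards of the first kind meet in $\mathbb G$, and two of the second kind meet in $\{o_1,o_2,o_3\}$. Guards $A$ and $(E,P)$ share $\phi(A)$ if $A\subseteq E$, and meet in $\mathbb G\setminus E$ otherwise. So we have an assignment, and (a) holds with $c_0=0$.

Now suppose that an assignment costs 0, so that all lists are respected. If two lists meet in exactly one facility, both clients must use that facility.

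Take a word $A$ and $y\in A$. Since $|\mathbb G|\ge r+1$, there is an $r$-set $E$ with $A\setminus E=\{y\}$. The lists of guards $A$ and $(E,P)$ meet only in $y$. Guard $A$ therefore uses all of $A$ and one facility of $J_A$, which we call $\phi(A)$.

Next take a guard $(E,P)$ such that $E$ contains a word $A$. For $y\in\mathbb G\setminus E$, choose a word $B$ with $B\setminus E=\{y\}$. The lists of guards $B$ and $(E,P)$ meet only in $y$. For $o\in P$, choose a pair $P'$ with $P\cap P'=\{o\}$, and an $r$-set $E'$ with $\mathbb G\setminus E'\subseteq A$. As $|\mathbb G\setminus E'|=r-3\ge1$, the word $A$ is not contained in $E'$. The lists of guards $(E,P)$ and $(E',P')$ thus meet only in $o$.

It follows that guard $(E,P)$ uses the $r-1$ facilities of $(\mathbb G\setminus E)\cup P$. In order to meet guard $A$, it must use $\phi(A)$ as its last facility.

Finally, let $S$ be the set of the active client of a test $\gamma$. Choose an $r$-set $E\subseteq\mathbb G$ containing $S\cap\mathbb G$. Then $S$ avoids $\mathbb G\setminus E$ and $o_0,\dots,o_3$. It can meet a guard $(E,P)$ only in a facility $\phi(A)$, which must then be good for $\gamma$. As this holds for every test, it contradicts (5). So (b) holds, and Proposition 3 applies. □

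## 7. Conclusions

We have determined the size needed to describe the assignments of a group of pairwise tied clients, for fixed $r$ and $n\ge m^\varepsilon$. For double assignment, the clique facets can leave an infinite gap. The complete description has size $\Theta(nm^3)$, and no exact relaxation of smaller order exists even for additive metric costs. For $r$ assignments the size is $\Theta(nm^{\kappa(r)})$. The extension suggested in [5] therefore cannot be made exact with an exponent polynomial in $r$, whatever inequalities or auxiliary variables are added. Nor can it reach a bounded gap for all nonnegative additive costs with such an exponent.

The results concern linear relaxations whose constraints are independent of the costs. The upper bound does not include opening decisions, and the bounded-gap results use non-metric costs. For additive costs and $r\ge3$, we have placed the exponent needed for exactness between $N(r)$ and $\kappa(r)$, but have not determined it. The optimal size of semidefinite formulations also remains open.
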